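# A Weak Shortcut Suffices: SGD Recovers Two-layer ReLU Networks of Polynomial Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Yuan proved that SGD recovers a two-layer ReLU network with an identity mapping, provided that the identity is thousands of times larger than the trainable weights. The student then starts close to the teacher. We show that a shortcut can make SGD succeed without supplying such a start.

We consider a random teacher with $m=d^\alpha$ neurons in dimension $d$, for any fixed $\alpha>1$ that is not an odd integer. A student of the same width shares a fixed random shortcut with the teacher. The shortcut may be polynomially *weaker* than the trainable weights, so that every student neuron starts almost orthogonal to every teacher neuron. We prove that one-sample SGD from standard Gaussian initialization converges to the exact ground truth, reaching error $\varepsilon$ in $\mathrm{poly}(d)\log(1/\varepsilon)$ steps. The result applies to the identity mapping itself when the inputs lie in a random low-dimensional subspace.

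We also determine the learning curve. All neurons follow one scalar equation, from which a further Taylor coefficient of the ReLU kernel disappears each time $\alpha$ crosses an odd integer. Without the shortcut, the same small-step SGD stalls for a polynomially long time.

## 1 Introduction

Fitting a two-layer ReLU teacher with a student of equal width is a basic non-convex problem in deep learning. Even for Gaussian inputs, it has spurious local minima that trap gradient descent in experiments [19]. Li and Yuan [13] proposed an architectural remedy: replace the weight matrix $\mathbf W$ by $\mathbf I+\mathbf W$, which breaks the symmetry between the neurons. They proved convergence to the ground truth when the teacher's and the initial weights have small spectral norm. Their proof takes the bound $1/8000$, whereas a square matrix with $\mathcal N(0,1/d)$ entries has norm about $2$.

At such a small radius, the identity does two things at once. It tells each student neuron which teacher neuron to learn, and it nearly reveals that neuron. Is the first effect enough?

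We answer this for wide networks. When a layer changes dimension, residual networks replace the identity by a projection shortcut [9]. Accordingly, we consider

$$f(x,W)=\|\mathrm{ReLU}((\lambda S+W)^\top x)\|_1,\qquad \mathsf L(W)=\mathbb E_x\big[(f(x,W)-f(x,W^*))^2\big].\tag{1}$$

Here $x\sim\mathcal N(0,I_d)$, the shortcut $S\in\mathbb R^{d\times m}$ is random and fixed, and $\lambda$ is its strength. The teacher $W^*$ has independent $\mathcal N(0,1/d)$ entries. The analogue of the regime in [13] is a very large $\lambda$. We prove exact recovery for every constant $\lambda>0$, and even for $\lambda=d^{-c}$. Each neuron may then have to turn through almost a right angle, while interacting with as many as, say, $d^{100}$ others.

The dynamics have a simple description. Let $k$ be the even integer nearest to $\alpha=\log m/\log d$. The student matches the teacher's spherical harmonics of degree at most $k$ almost at once, with hardly any rotation. These degrees then give no directional information. The cosine $\varrho$ between each neuron and its teacher follows

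$$\dot\varrho=(1-\varrho^2)\,\psi'(\varrho),\tag{2}$$

where $\psi$ is the ReLU kernel with its Taylor terms of degree at most $k$ removed. For example,

$$\psi'(\varrho)=\arcsin\varrho-\varrho\quad(1<\alpha<3),\qquad \psi'(\varrho)=\arcsin\varrho-\varrho-\varrho^3/6\quad(3<\alpha<5).$$

The shortcut enters only through $\varrho(0)$. It moves the student off the fixed point $\varrho=0$.

### Related Work

**Local convergence.** The theorem in [13] allows worst-case teachers, but requires $m=d$ and a nearly orthonormal teacher close to the initial point. Zhong et al. [21] treat $m\le d$ after a tensor initialization. Zhou, Ge and Jin [22] allow more teacher neurons than dimensions, once the loss is below a threshold that shrinks with their number. Dayi and Chen [5] study fine-tuning when the teacher is a rank-one perturbation of a known network. For random third-order tensors, Anandkumar, Ge and Janzamin [1] analyze power iteration from a correlated start up to rank $o(d^{3/2})$.

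**Dynamics with many neurons.** Results from uninformed initialization include orthonormal teachers learned by wider students [12, 18] and quadratic activations [15]. Closest to our picture, Zhou, Barbier and Goldt [23] describe extensive-width training through a Gaussian closure, including from initializations partly aligned with the teacher. Positive ReLU networks can also be learned in polynomial time by algorithms other than SGD [6]. To our knowledge, exact recovery by SGD at equal, arbitrary polynomial width was not known even from a small constant angle per neuron.

**Removing symmetry.** Fixed random weights have been used to remove parameter symmetries [14, 3]. Input-to-output skips, which are different from our shortcut, are studied in [24].

**Techniques.** The splitting into low and high harmonics comes from the study of linearized networks [8, 16], where the random points are independent and do not move. The link between escape time and the first surviving coefficient is that of the information exponent [2]. We combine Pisier's inequality [17] with Gaussian matrix series [20], a known route to nonlinear matrix concentration (compare [10]). Rapidly decaying potentials followed by one point convexity are the framework of [13].

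## 2 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\bar u=u/|u|$. Fix an even $k\ge2$, a margin $\beta\in(0,1]$ and $R\ge1$. Constants $c,C>0$ depend only on these and may change from line to line. The dimension $d$ is sufficiently large, and *negligible* means smaller than every fixed power of $1/d$. We assume

$$d^{k-1+\beta}\le m\le d^{k+1-\beta},\qquad 0\le\lambda,\gamma\le R,\qquad \lambda+\gamma\ge1/R.$$

The matrices $S,W^*,W_0$ are independent. The entries of $W^*$ are i.i.d. $\mathcal N(0,1/d)$ and those of $W_0$ are i.i.d. $\mathcal N(0,\gamma^2/d)$. Thus $\gamma=1$ is standard initialization and $\gamma=0$ is zero initialization. Either $S$ has i.i.d. $\mathcal N(0,1/d)$ entries, or $S=\sqrt{m/d}\,O^\top$ for a uniformly random $O\in\mathbb R^{m\times d}$ with orthonormal columns. SGD uses one fresh sample per step:

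$$W_{n+1}=W_n-\eta\,\nabla_W\big(f(x_n,W_n)-f(x_n,W^*)\big)^2.$$

Step $n$ corresponds to time $t_n=\eta n/\pi$. Put $U=(\lambda S+W)/\sqrt{1+\lambda^2}$, with columns $u_j$, and define $V$ and $v_j$ from $W^*$ in the same way. By homogeneity, $U$ follows SGD for the teacher $V$ with the same step size. The typical initial length and cosine are

$$r_0=\sqrt{\frac{\lambda^2+\gamma^2}{1+\lambda^2}},\qquad \rho_0=\frac{\lambda^2}{\sqrt{(1+\lambda^2)(\lambda^2+\gamma^2)}}.$$

For a function $\varphi$, let $\Phi_\varphi(u,v)=|u||v|\varphi(\langle\bar u,\bar v\rangle)$, and let $\nabla_1$ denote the gradient in $u$. Define

$$\kappa(z)=\sqrt{1-z^2}+z\arcsin z+\frac\pi2z=\sum_lc_lz^l,\qquad \psi(z)=\sum_{l>k}c_lz^l.$$

Since $\kappa''=(1-z^2)^{-1/2}$, we have $c_l>0$ when $l$ is even or $l=1$, and $c_l=0$ otherwise.

**Lemma 2.1.** *The normalized loss $\mathcal L=\pi\mathsf L/(1+\lambda^2)$ equals*

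$$\mathcal L(U)=\frac12\sum_{i,j}\big[\Phi_\kappa(u_i,u_j)-2\Phi_\kappa(u_i,v_j)+\Phi_\kappa(v_i,v_j)\big].\tag{3}$$

*Where $|u|,|v|\asymp1$, the Hessians of $\Phi_\kappa$ and $\Phi_\psi$ are bounded by $C$ and are $C$-Lipschitz in operator norm.*

*Proof.* The first claim is the arc-cosine kernel formula [4]. With $z=\langle\bar u,\bar v\rangle$ and $y=\bar v-z\bar u$, differentiation gives

$$\nabla_1^2\Phi_\kappa=\frac{|v|}{|u|}\Big(|y|(I-\bar u\bar u^\top)+\frac{yy^\top}{|y|}\Big),$$

$$D_v\nabla_1\Phi_\kappa=(\pi-\arccos z)I+|y|(\bar uy^\top+y\bar u^\top+z\bar u\bar u^\top)-z\frac{yy^\top}{|y|}.$$

The angle is Lipschitz in $(u,v)$, and $yy^\top/|y|$ is Lipschitz in $y$. Finally, $\kappa-\psi$ is a fixed polynomial. □

## 3 Main Theorem

Let $\varrho(t)$ solve (2) with $\varrho(0)=\rho_0$.

**Theorem 3.1** (Main Theorem). *There are $c,C>0$ such that, for any $0<\eta\le d^{-C}$, the SGD iterates satisfy the following with probability at least $1-1/d$.*

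*(a) Whenever $t=t_n\le d^c$,*

$$\max_{i,j}\big|\langle\bar u_i,\bar v_j\rangle-\varrho(t)\mathbb 1_{i=j}\big|\le d^{-c},\qquad\text{and, if }t\ge1,\quad\Big|\frac{\mathcal L(U)}m-\psi(1)+\psi(\varrho(t))\Big|\le d^{-c}.\tag{4}$$

*(b) If $\rho_0\ge d^{-c}$, then $|W_n-W^*|\le e^{-ct_n}$ for all $n$ with $t_n\ge C(\rho_0^{-k}+\log d)$.*

**Remarks.** With $\eta=d^{-C}$, part (b) gives error $\varepsilon\le1/2$ from $\mathrm{poly}(d)\log(1/\varepsilon)$ samples. Neuron $j$ converges to teacher neuron $j$, with no permutation.

The time $\rho_0^{-k}$ is sharp. Since $\psi'(z)\le z^{k+1}$ on $[0,1]$, we have $\varrho\le2\rho_0$ until time $2^{-k-1}\rho_0^{-k}$. For the vanilla network, $\lambda=0$, all student–teacher cosines stay below $d^{-c}$ until time $d^c$. Any constant $\lambda>0$ gives recovery in time $O(\log d)$.

**Corollary 3.2** (Identity mapping). *Consider the square network $\|\mathrm{ReLU}((\mathbf I+\mathbf W)^\top\mathbf x)\|_1$, with $\mathbf W\in\mathbb R^{m\times m}$ and $\mathbf x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ projects onto a uniformly random $d$-dimensional subspace. Let $\mathbf W^*$ and $\mathbf W_0$ have independent $\mathcal N(0,\sigma^2/m)$ entries, with $1/R\le\sigma\le d^c$. For $\eta\le d^{-C}$, with probability at least $1-1/d$, SGD satisfies $|\Sigma(\mathbf W_n-\mathbf W^*)|\le e^{-ct_n}$ whenever $t_n\ge C(\sigma^{2k}+\log d)$.*

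*Proof.* Write $\Sigma=OO^\top$ and $\mathbf x=Ox$. The matrix $W=\sigma^{-1}\sqrt{m/d}\,O^\top\mathbf W$ follows SGD for (1), with $\lambda=1/\sigma$, $\gamma=1$ and $\rho_0=1/(1+\sigma^2)$. Apply Theorem 3.1, decreasing $c$ so that $\sigma\sqrt{d/m}\le1$. □

Here $\|\mathbf W^*\|\approx2\sigma$ may grow polynomially. Only $\Sigma\mathbf W^*$ affects the labels, so everything identifiable is recovered.

We derive the main theorem from the following two statements, proved in Appendices C and D. Both hold outside an event of negligible probability over $(S,W^*,W_0)$.

**Theorem 3.3** (Phase I). *For some $T=d^{\epsilon_2}$ with constant $\epsilon_2>0$, there is a path $(U_t)_{t\le T}$ from the initial point $U_0$ such that $|\dot U_t+\nabla\mathcal L(U_t)|$ is negligible. Its columns have lengths $\asymp1$, and it satisfies (4). Moreover, $\nabla^2\mathcal L(U_t)\succeq-\bar\ell_tI$, where $\bar\ell\ge0$ is $d^C$-Lipschitz and $\int_0^T\bar\ell\le\log d$.*

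**Theorem 3.4** (Phase II). *We have $\nabla^2\mathcal L(V)\succeq\frac34\psi(1)I$. For $C\rho_0^{-k}\le t\le T$, the same path satisfies*

$$\langle\nabla\mathcal L(U_t),U_t-V\rangle\ge\tfrac12\psi(1)|U_t-V|^2.$$

*Proof for Theorem 3.1.* Condition on the weights. The normalized iterates obey $\hat U_{n+1}=\hat U_n-(\eta/\pi)G_n$. Given the past, $G_n$ has mean $\nabla\mathcal L(\hat U_n)$. Also $|G_n|\le2\pi m|x_n|^2|\hat U_n-V|$, so its second moment is at most $d^C|\hat U_n-V|^2$.

By Lemma 2.1, there is $\varepsilon_0=d^{-C}$ with two properties. Within $2\varepsilon_0$ of $U_t$ we have $\nabla^2\mathcal L\succeq-(\bar\ell_t+1/T)I$. Within $\varepsilon_0$ of $V$ we have $\nabla^2\mathcal L\succeq\frac12\psi(1)I$. By Gronwall's inequality, the exact gradient flow $X_t$ from $U_0$ stays negligibly close to $U_t$.

Let $\xi_n=\hat U_n-X_{t_n}$. While $|\xi_n|\le\varepsilon_0$, expanding the square gives

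$$\mathbb E\big[|\xi_{n+1}|^2\mid\hat U_n\big]\le\Big(1+\frac{2\eta}\pi(\bar\ell_{t_n}+1/T)\Big)|\xi_n|^2+\eta^2d^C.$$

The product of these factors up to time $T$ is at most $Cd^2$. The maximal inequality for nonnegative supermartingales, applied to the stopped process, shows that $\max_{t_n\le T}|\xi_n|\le\varepsilon_0/d^2$ except with probability $\eta d^C$. For small enough $\eta$ this probability is at most $d^{-2}$. Part (a) follows after decreasing $c$.

For (b), Theorem 3.4 makes $|U_t-V|$ decay at rate $\psi(1)/2$, up to a negligible error. Hence $|\hat U_n-V|\le\varepsilon_0/d$ at some time $t_*\le C(\rho_0^{-k}+\log d)$, which is less than $T$ when $c$ is small. Inside the ball of radius $\varepsilon_0$ about $V$,

$$\mathbb E\big[|\hat U_{n+1}-V|^2\mid\hat U_n\big]\le\Big(1-\frac{\eta\psi(1)}{2\pi}\Big)|\hat U_n-V|^2.$$

Thus $e^{\psi(1)(t_n-t_*)/2}|\hat U_n-V|^2$, stopped on leaving the ball, is a supermartingale. With probability at least $1-d^{-2}$ it stays below $\varepsilon_0^2$ forever. This proves (b) for $t_n\ge2t_*$. □

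## 4 Overview of the Proofs

**General picture.** The $md$ parameters far outnumber the roughly $d^k$ harmonic moments of degree at most $k$. Matching these moments costs each neuron little movement. The degree 0 and degree 1 discrepancies are the two potentials of [13]. From degree $k+2$ on, the other neurons exert a force of about $\sqrt{m/d^{k+1}}$, which is small. What remains is the high-degree attraction of each neuron to its own teacher, which gives (2).

**Technical difficulty: dependence.** These estimates are natural for independent neurons. Training makes the neurons dependent, and a small adversarial displacement of every neuron can destroy the estimates. We show that they hold for *any* configuration that is an equivariant function of the initial Gaussians with a moderate derivative. We therefore control the derivative of training with respect to its random input.

**Technical difficulty: circularity.** Bounding that derivative requires the same estimates. Direct use of Gronwall's inequality fails because the Hessian has eigenvalues of order $m$. We instead treat the rescaled low-degree discrepancies as separate unknowns, and build an iteration on entire trajectories that contracts by a factor $1/2$. After $\log^2d$ rounds the error is negligible. This is few enough rounds to apply concentration afresh in each one.

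## 5 Discussions

Our teachers are random and share the shortcut with the student. The widths $m=d^{\alpha+o(1)}$ with odd $\alpha$ are not covered. These include the square isotropic case, so our theorem does not contain that of [13]. At those widths the number of moments of one degree is comparable to the number of parameters, and we do not expect a scalar equation.

For $\lambda=0$ we prove a polynomial slowdown of small-step SGD, not eventual failure. We have not optimized the exponents. The weakest shortcut that guarantees exact recovery remains to be determined.

## A Plan of the Proofs and Conventions

Appendix B splits the gradient and states three estimates. Appendices C and D derive the two phases from them. Appendix E gives the concentration tool, and Appendix F proves the three estimates.

**Scales.** Put

$$\delta=d^{-\beta/8},\quad K=d^{\epsilon_1},\quad T=d^{\epsilon_2},\quad M=e^{T^2},\quad \tau=K^3/\sqrt d.$$

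We write $X\lesssim Y$ for $X\le K^CY$. No constant $C$ in the appendices depends on $\epsilon_1,\epsilon_2$. Choose $\epsilon_1$ so small that each of the finitely many factors $K^C$ below is at most $\delta^{-1/2}$. Then choose $\epsilon_2$ so small that each factor $T^C$, including $T^3$, is at most $K$.

**Probabilities.** Every probabilistic lemma below turns a failure probability $\mathsf p$ in its hypotheses into at most $M^C(\mathsf p+e^{-K})$ in its conclusion. We apply them $O(\log^2d)$ times in succession, starting from $\mathsf p\le e^{-K}$. Every resulting event therefore fails with probability at most $M^{C\log^2d}e^{-K}\le e^{-K/2}$. We call these events *likely*.

We also use the lemmas simultaneously for all $t\le T$ and all points of a line segment. The quantities they bound will be $M^C$-Lipschitz in these two parameters. A union bound over a net then costs only another factor $M^C$.

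**Randomness.** Let $\zeta=(\zeta^1,\zeta^2,\zeta^3)$ consist of three $d\times m$ matrices with i.i.d. $\mathcal N(0,1/d)$ entries. Take $W^*=\zeta^2$, $W_0=\gamma\zeta^3$, and either $S=\zeta^1$ or $S=(\frac dm\zeta^1\zeta^{1\top})^{-1/2}\zeta^1$.

It is likely that all singular values of $\zeta^1$ are $\sqrt{m/d}+O(1)$ [11]. On that event, the second choice of $S$ is the projection of $2\zeta^1$ onto the operator-norm ball of radius $\sqrt{m/d}$, and its columns are within $C\sqrt{d/m}$ of those of $\zeta^1$. We use this projection everywhere, and also project $U_0,V$ onto the Frobenius ball of radius $m$. After these changes on an unlikely event, $(U_0,V)$ is a bounded $C$-Lipschitz function of $\zeta$. It is likely that, for all $j$,

$$|v_j|=1+O(\delta^2),\qquad |u_j(0)|=r_0+O(\delta^2),\qquad\langle\bar u_j(0),\bar v_j\rangle=\rho_0+O(\delta^2).\tag{5}$$

**Definition A.1.** A function $Z$ of $\zeta$ is *tame* if it is bounded by $M^C$, is $M^C$-Lipschitz, and is equivariant under orthogonal maps of $\mathbb R^d$ and permutations of the neurons. We write $DZ$ for its derivative in $\zeta$. A tame $d\times m$ matrix $U$ is *regular* if it is likely that $\|DU\|\le K$ and that all column lengths lie in $[1/R_1,R_1]$. Here $R_1=8\max(r_0,1/r_0)$.

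In particular, $U_0$ and $V$ are regular.

## B Splitting the Gradient

Let $\mathcal H_l$ be the space of traceless symmetric tensors of order $l$, and let $P_l$ be the orthogonal projection onto it. These spaces are inequivalent irreducible representations of $O(d)$, with dimensions $\asymp d^l$. The Gegenbauer formula [7] gives

$$Q_l(a,b):=\langle P_la^{\otimes l},b^{\otimes l}\rangle=\langle a,b\rangle^l+\sum_{1\le i\le l/2}\alpha_{l,i}\langle a,b\rangle^{l-2i}|a|^{2i}|b|^{2i},\qquad \alpha_{l,i}=O(d^{-i}).\tag{6}$$

For unit vectors with inner product $z$, we write this as $Q_l(z)$.

For $\theta\in\mathcal H_l$, put $\theta(a)=\langle\theta,a^{\otimes l}\rangle$ and $\hat\theta(u)=|u|\theta(\bar u)$. When $l\ge1$, the slices $\theta_\iota\in\mathcal H_{l-1}$ satisfy $\partial_\iota\theta(a)=l\theta_\iota(a)$ and $\sum_\iota|\theta_\iota|^2=|\theta|^2$. For $a=\bar u$ and $|u|\asymp1$, Euler's identity gives

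$$\nabla\hat\theta(u)=\Big(I-\frac{l-1}laa^\top\Big)\nabla\theta(a),\qquad |\nabla^2\hat\theta(u)b|\le C\big(|\nabla^2\theta(a)b|+|\nabla\theta(a)||b|\big).\tag{7}$$

Let $\mathcal D=\{0,1\}\cup\{2,4,\dots,k\}$ and $k^*=4k+8$. Expand the Taylor polynomial of $\kappa$ of degree $k^*$ in the $Q_l$. This gives

$$\kappa=\sum_{l\in\mathcal D}\tilde c_lQ_l+\tilde\psi,\qquad \tilde\psi(z)=\sum_{k<l\le k^*,\ l\text{ even}}\tilde c_lQ_l(z)+\sum_{l>k^*}c_lz^l.$$

By (6), $\tilde c_l=c_l+O(1/d)$, and $\tilde\psi-\psi$ is a polynomial of degree at most $k$ with coefficients $O(1/d)$.

For $a$ uniform on the sphere, define $\nu_l$ by $m\mathbb E|\nabla\hat\theta(a)|^2=\nu_l|\theta|^2$. Then $\nu_0=\nu_1=m$, and $\nu_l\asymp m/d^{l-1}$ for $l\ge1$. Define the normalized moments and their Jacobian by

$$\mu(U)=\Big(\nu_l^{-1/2}\sum_j|u_j|P_l\bar u_j^{\otimes l}\Big)_{l\in\mathcal D},\qquad J=D_U\mu.$$

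We regard each block $J_l$ as a map into $\bigoplus_{l\in\mathcal D}\mathcal H_l$, and write $e_0$ for the element $1\in\mathcal H_0$. The block $J_1$ is constant, and $\Pi=J_1^\top J_1$ replaces each column by the column average. Let $\Lambda$ act on $\mathcal H_l$ as $\Lambda_l=\tilde c_l\nu_l\ge cd^\beta$. Then

$$\mathcal L(U)=\tfrac12\big|\Lambda^{1/2}(\mu(U)-\mu(V))\big|^2+\tilde{\mathcal L}(U),\tag{8}$$

where $\tilde{\mathcal L}$ is (3) with $\tilde\psi$ in place of $\kappa$. Its gradient is given by

$$-\nabla_{u_i}\tilde{\mathcal L}=\nabla_1\Phi_\psi(u_i,v_i)-\psi(1)u_i+H_i,\tag{9}$$

$$H_i=\sum_{j\ne i}\big[\nabla_1\Phi_{\tilde\psi}(u_i,v_j)-\nabla_1\Phi_{\tilde\psi}(u_i,u_j)\big]+\nabla_1\Phi_{\tilde\psi-\psi}(u_i,v_i)-(\tilde\psi-\psi)(1)u_i.$$

**Lemma B.1** (Low degrees). *For regular $U$, the following are likely.*

*(a) $\|JJ^\top-I\|\lesssim\delta^2$.*

*(b) Let $B$ be a tame matrix for which $\|DB\|\lesssim1$ and $\max_j|b_j|\le b$ are likely, with $b\le1$ deterministic. Then $|D_U^2\mu[B,\xi]|\le(Cb+K^C\delta^2)|\xi|$ for all $\xi$.*

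*(c) If $l\ge1$ and every $\xi_j$ is parallel to $u_j$, then $|J_l\xi|\lesssim\delta^2|\xi|$.*

*(d) Let $\theta\in\mathcal H_l$ be tame, with $1\le l\le k$ and with $\|D\theta\|\lesssim1$ likely. Then $|\theta|\lesssim\delta^2\sqrt m$. The gradient and Hessian of $\nu_l^{-1/2}\hat\theta$ have norm $\lesssim\delta^2$ at all $u$ with $|u|\in[1/R_1,R_1]$.*

**Lemma B.2** (High degrees). *For any regular $U,V$, possibly equal, it is likely that*

$$\max_{i\ne j}|\langle\bar u_i,\bar v_j\rangle|\le\tau,\qquad \max_i\Big|\sum_{j\ne i}\Phi_{\tilde\psi}(u_i,v_j)\Big|+\max_i|H_i|\lesssim\delta^2,$$

*and that $\|D_UH-\alpha_1\Pi\|+\|D_VH-\alpha_2\Pi\|\lesssim\delta^2$ for some scalars $|\alpha_1|,|\alpha_2|\lesssim1$.*

Next we describe an isolated neuron. Starting at $(r_0,\rho_0)$, solve

$$\dot r=\Lambda_0(1-r)+\psi(\rho)-\psi(1)r,\qquad \dot\rho=(1-\rho^2)\psi'(\rho)/r,\tag{10}$$

and put

$$F_t(u,v)=\nabla_1\Phi_\psi(u,v)-\psi(1)u+\Lambda_0(1-r_t)\bar u.$$

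Call $(u,v)$ *standard at time $t$* if $|u|=r_t$, $|v|=1$ and $\langle\bar u,v\rangle=\rho_t$. At such a pair,

$$F_t=\psi'(\rho_t)(v-\rho_t\bar u)+\dot r_t\bar u.\tag{11}$$

Hence $\dot u=F_t(u,v)$ preserves standard pairs. Since $\rho_0\le1-c$, (5) places $(u_j(0),v_j)$ within $C\delta^2$ of a standard pair. Let $(u_j^\circ(t),v_j^\circ)$ be the evolution of that pair. Define

$$\omega_t=\frac{\rho_t\psi'(\rho_t)}{r_t},\qquad \ell_t=\rho_t^k\sqrt{1-\rho_t^2}+|\dot r_t|,\qquad \varpi_t=1+\sum_{l\in\mathcal D}\Lambda_le^{-\Lambda_lt/2}.$$

The envelope $\varpi$ accounts for the fast initial transients. It satisfies $\int_0^T\varpi\le CT$, and $\varpi_t\le2$ for $t\ge1$.

**Lemma B.3** (One neuron).

*(a) We have $r_t=1+(r_0-1)e^{-\Lambda_0t}+O(1/m)$, $\ell_t\le C\varpi_t$ and $\int_0^T\ell\le C\log T$. For $t\ge1$, $\dot r_t=O(1/m)$.*

*(b) Within distance $2\delta$ of a standard pair, $\|D_vF_t\|\le C$ and*

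$$|F_t|+\big\|D_uF_t+\omega_t(I-\bar u\bar u^\top)+\psi(1)\bar u\bar u^\top\big\|\le C(\ell_t+\delta\varpi_t).$$

*(c) Assume (5). If $\dot u_j=F_t(u_j,v_j)+e(t)$ with $\int_0^T|e|\lesssim\delta^{3/2}$, then $\sup_{t\le T}|u_j-u_j^\circ|\lesssim\delta^2+\int_0^T|e|$.*

## C Phase I: Following the Scalar Equation

### C.1 An iteration on trajectories

Consider a path $\mathcal Z=(U_t,g_t)_{t\le T}$, where $U_t$ starts at $U_0$ and $g_t\in\bigoplus_{l\in\mathcal D}\mathcal H_l$. Evaluate $J$, $H$ and $F$ along it, applying $F$ column by column. Define

$$
\begin{aligned}
s_t&=\int_0^te^{-\Lambda_1(t-t')}\Pi H_{t'}\,dt', & E&=(I-\Pi)H-J^\top g,\\
q&=\mu(U)-\mu(V)-J_1s-\sqrt m(r-1)e_0, & p&=J(F+E)+(J-J_1)\dot s-\sqrt m\,\dot r\,e_0.
\end{aligned}
$$

Two identities explain these definitions. By (8), (9) and $\dot s=\Pi H-\Lambda_1s$,

$$g=\Lambda q\ \Longrightarrow\ F+E+\dot s=-\nabla\mathcal L(U),\qquad\quad \dot U=F+E+\dot s\ \Longrightarrow\ \dot q=p.\tag{12}$$

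Let $\Omega_t$ act as $\psi(1)$ on $\mathcal H_0$ and as $\omega_t\in[0,C]$ on the other blocks. The next path $\mathcal Z^+=(U^+,g^+)$ solves

$$
\begin{aligned}
\dot U^+&=F_t(U^+,V)+E+\dot s, & U_0^+&=U_0,\\
\dot g^+&=-(\Lambda+\Omega_t)g^++\Lambda(g+p+\Omega_tq), & g^+|_{t=0}&=\Lambda q|_{t=0}.
\end{aligned}\tag{13}
$$

Call a tame path *admissible* if it is likely that, for all $t\le T$,

$$\max_j|u_j-u_j^\circ|\le\delta,\qquad\|DU_t\|\le K,\qquad\|Dg_t\|\le K\varpi_t,\qquad|\langle g_t,e_0\rangle|\le\delta^{3/2}\sqrt m\,\varpi_t.\tag{14}$$

Every $U_t$ is then regular. Convex combinations of admissible paths are admissible.

For a large constant $A$, put $w_t=\exp(A\int_0^t\ell)$. Then $\int_0^t\ell w\le w_t/A$, and $w_T\le T^C$ once $A$ is fixed. Define

$$[\mathcal Z]_1=\sup_t\frac{|U_t|}{w_t},\qquad[\mathcal Z]_2=\sup_t\frac1{w_t}\int_0^t|g|,\qquad[\mathcal Z]_3=\sup_t\frac{|g_t|}{\varpi_tw_t},$$

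and $\|\mathcal Z\|_*=[\mathcal Z]_1+A^{1/2}[\mathcal Z]_2+A^{-1/2}[\mathcal Z]_3$. In this appendix, $\partial$ denotes a first variation.

**Lemma C.1** (Contraction). *Let $\mathcal Z$ be admissible. It is likely that $U^+$ satisfies the first bound in (14) and that, for all variations of $\mathcal Z$ and $V$,*

$$\|\partial\mathcal Z^+\|_*\le\tfrac12\|\partial\mathcal Z\|_*+CT(|\partial U_0|+|\partial V|).$$

*Proof.* Apply Lemma B.1(d) to the positive-degree blocks of $g_t/\varpi_t$, and use (14) for degree zero. The columns of $J^\top g$ and the operator $\langle g,D_U^2\mu\rangle$ then have norm $\lesssim\delta^{3/2}\varpi_t$. By Lemma B.2, the columns of $H$ and $\dot s$ have norm $\lesssim\delta^2$. Lemma B.3(c) now gives the claim about $U^+$.

Put $\Delta_t=|\partial V|+\sup_{t'\le t}|\partial U_{t'}|$. Lemma B.2 and the preceding Hessian bound give

$$|\partial s|\lesssim\Delta_t/m,\qquad|\partial\dot s|\lesssim\Delta_t,\qquad|\partial E+J^\top\partial g|\lesssim\delta\varpi_t\Delta_t.\tag{15}$$

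The variation of the forcing term in (13) is

$$
\begin{aligned}
\partial(g+p+\Omega q)={}&D_U^2\mu[F+E+\dot s,\partial U]+(JD_uF+\Omega J)\partial U+(\partial g+J\partial E)\\
&+\big((J-J_1)\partial\dot s-\Omega J_1\partial s\big)+\big(JD_vF-\Omega J(V)\big)\partial V.
\end{aligned}
$$

We bound the five terms in order.

1. Apply (15) and Lemma B.3(b) to variations of $\zeta$. With (14), this gives $\|D(F+E+\dot s)\|\lesssim\varpi_t$. The columns of $F+E+\dot s$ have length at most $C(\ell_t+\delta\varpi_t)$. Lemma B.1(b), with $B=(F+E+\dot s)/(C\varpi_t)$, bounds the first term by $(C\ell_t+K^C\delta\varpi_t)|\partial U|$.

2. Up to the error in Lemma B.3(b), $D_uF+\psi(1)I$ is a multiple of the columnwise tangential projection, which $J_0$ annihilates. Likewise, $D_uF+\omega_tI$ is a multiple of the radial projection, to which Lemma B.1(c) applies. So the second term has the same bound as the first.

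3. By (15) and Lemma B.1(a), the third term is $\lesssim\delta(|\partial g|+\varpi_t\Delta_t)$.

4. The variation $\partial\dot s$ lies in the range of $\Pi$, and $\|(J-J_1)\Pi\|\lesssim\delta^2$ by Lemma B.1(a). Hence the fourth term is $\lesssim\delta\Delta_t$.

5. The last term is at most $C|\partial V|$.

Altogether,

$$|\partial(g+p+\Omega q)|\le C\ell_t|\partial U|+K^C\delta(\varpi_t\Delta_t+|\partial g|)+C\Delta_0.\tag{16}$$

Since $\Omega_t\succeq0$, block $l$ of $\partial g_t^+$ has norm at most

$$C\Lambda_le^{-\Lambda_lt}\Delta_0+\int_0^t\Lambda_le^{-\Lambda_l(t-t')}\,|\partial(g+p+\Omega q)_{t'}|\,dt'.\tag{17}$$

The kernel in (17) has mass at most one. It also maps $\varpi$ to at most $C\varpi$. Indeed, its convolution with $\Lambda_{l'}e^{-\Lambda_{l'}t/2}$ is at most $4\Lambda_{l'}e^{-\Lambda_{l'}t/2}$ if $\Lambda_{l'}\le\frac32\Lambda_l$, and at most $6\Lambda_le^{-\Lambda_lt/2}$ otherwise.

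For the positions, put $\xi=\partial U^+-\partial s$. Then $\dot\xi=D_uF(\xi+\partial s)+D_vF\,\partial V+\partial E$, with the derivatives of $F$ taken at $U^+$. By Lemma B.3(b) and (15),

$$\frac d{dt}|\xi|\le C(\ell_t+\delta\varpi_t)|\xi|+2|\partial g|+K^C\delta\varpi_t\Delta_t+C\Delta_0.\tag{18}$$

Integrate (18). For large $A$, its first term is absorbed by the weight $w_t$. Together with (16) and (17), this gives

$$[\partial\mathcal Z^+]_1\le C[\partial\mathcal Z]_2+\mathrm{err},\qquad[\partial\mathcal Z^+]_2\le\frac CA[\partial\mathcal Z]_1+\mathrm{err},\qquad[\partial\mathcal Z^+]_3\le C[\partial\mathcal Z]_1+\mathrm{err}.$$

Here $\mathrm{err}=K^C\delta\|\partial\mathcal Z\|_*+CT\Delta_0$, and the three leading constants do not depend on $A$. The contraction factor in $\|\cdot\|_*$ is therefore $CA^{-1/2}+o(1)$. Choose $A$ to make it at most $1/2$. □

### C.2 Running the iteration

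Let $\mathcal Z^0=(U^0,0)$, where $\dot U^0=F_t(U^0,V)$ starts at $U_0$. Put $\mathcal Z^{n+1}=(\mathcal Z^n)^+$ for $n\le n_*=\lceil\log^2d\rceil$.

To define the iterates for every $\zeta$, multiply $\mu,J,H$ by symmetric Lipschitz cutoffs in the column lengths, and do the same for $F$ column by column. The cutoffs equal one on $[1/R_1,R_1]$ and vanish outside $[1/(2R_1),2R_1]$. On the likely events they are inactive and all the maps are $C^1$.

One round multiplies $1+\sup|g|$ by at most $d^C$. It multiplies one plus the Lipschitz constant in $\zeta$ by at most $d^Ce^{CT}(1+\sup|g|)$. Thus all iterates are bounded by $M$ and are $M$-Lipschitz in $(\zeta,t)$. They are equivariant, and hence tame.

**Lemma C.2.** *All these iterates are admissible, and it is likely that $\|\mathcal Z^{n+1}-\mathcal Z^n\|_*\lesssim2^{-n}\delta^2\sqrt m$, uniformly in $n\le n_*$.*

*Proof.* Lemma B.3(c), and (18) with no forcing, show that $\mathcal Z^0$ is admissible with $\|\partial\mathcal Z^0\|_*\le CT|\partial\zeta|$. If $\mathcal Z^0,\dots,\mathcal Z^n$ are admissible, Lemma C.1 and a geometric sum give $\|\partial\mathcal Z^{n+1}\|_*\le CT|\partial\zeta|$, with $C$ independent of $n$. Hence $\mathcal Z^{n+1}$ satisfies the first three bounds in (14).

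We next bound the first increment. By Lemmas B.2 and B.3(c), the columns of both $U^0$ and $U^1$ are within $K^C\delta^2$ of $u_j^\circ$. By Lemma B.1(d), each positive-degree block of $g_t^1$ is $\lesssim\delta^2\sqrt m\,\varpi_t$. Along $\mathcal Z^0$, the degree-zero forcing in (13) is

$$\frac1{\sqrt m}\sum_j\Big[\langle\bar u_j,F_j+E_j+\dot s_j\rangle-\dot r+\psi(1)\big(|u_j|-|v_j|-r+1\big)\Big].$$

Every summand is $\lesssim\delta^2$ by (11). By (5), the degree-zero block of $q|_{t=0}$ is $O(\delta^2\sqrt m)$. Solving (13) as in (17) gives $\|\mathcal Z^1-\mathcal Z^0\|_*\lesssim\delta^2\sqrt m$.

For $n\ge1$, integrate Lemma C.1 along the segment from $\mathcal Z^{n-1}$ to $\mathcal Z^n$, with $\partial U_0=\partial V=0$. Each increment is at most half the previous one. Summing the increments gives $|g_t^{n+1}|\lesssim\delta^2\sqrt m\,\varpi_t$. This implies the last bound in (14) and closes the induction. □

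*Proof for Theorem 3.3.* Take $(U,g)=\mathcal Z^{n_*+1}$, and let $\approx$ denote equality up to a negligible error. By Lemma C.2, this path differs negligibly from its predecessor. So (13) gives

$$\dot U\approx F+E+\dot s,\qquad\dot g\approx-\Omega_tg+\Lambda(p+\Omega_tq).$$

By (12), $\dot q\approx p$. Thus $g-\Lambda q$ starts at zero and has derivative $\approx-\Omega_t(g-\Lambda q)$. It follows that $g\approx\Lambda q$, and (12) gives $\dot U\approx-\nabla\mathcal L(U)$. We also obtain

$$\Gamma:=\Lambda(\mu(U)-\mu(V))\approx g+\Lambda_1J_1s+\sqrt m\,\Lambda_0(r-1)e_0.\tag{19}$$

By (10), $\rho_t=\varrho(\int_0^tr^{-1})=\varrho(t)+O(T/m)$. The cosine estimate in (4) now follows from (14) for $i=j$ and from Lemma B.2 for $i\ne j$.

For $t\ge1$, (19) gives $|\Gamma|\le C\sqrt m$, so the first term in (8) is at most $Cmd^{-\beta}$. The off-diagonal terms of $\tilde{\mathcal L}$ total $\lesssim\delta^2m$ by Lemma B.2. Each diagonal term is $\psi(1)-\psi(\rho_t)+O(\delta)$. This proves the loss estimate.

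Finally, differentiate (8) and (9). Using (19) and the linearity of the degree-one moment,

$$\nabla^2\mathcal L(U)\approx J^\top\Lambda J+\langle g,D_U^2\mu\rangle-D_uF-D_UH.$$

The first term is at least $\Lambda_1\Pi$. It dominates $\alpha_1\Pi$ in Lemma B.2, since $\Lambda_1\asymp m$. The remaining terms are bounded below by $-\bar\ell_tI$, where $\bar\ell_t=C\ell_t+K^C\delta\varpi_t$. This function is $d^C$-Lipschitz by (10), and its integral is at most $C\log T+1\le\log d$. □

## D Phase II: One Point Convexity

*Proof for Theorem 3.4.* At $u=v$,

$$\nabla_1^2\Phi_\psi=(\psi(1)-\psi'(1))(I-\bar v\bar v^\top)\preceq0.$$

Let $U'$ be regular, with every column within distance $c_*$ of the corresponding $v_j$. By (9) and Lemmas 2.1 and B.2,

$$\nabla^2\tilde{\mathcal L}(U')\succeq(\psi(1)-Cc_*-o(1))I-K^C\Pi.\tag{20}$$

At $V$, the first term of (8) has Hessian $J^\top\Lambda J\succeq\Lambda_1\Pi$. Taking $c_*=0$ proves the first claim.

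Now fix a small constant $c_*>0$. Since $\dot\rho\ge c(1-\rho)\rho^{k+1}$, for $t\ge C\rho_0^{-k}\ge1$ we have $1-\rho_t\le c_*$ and $\max_j|u_j-v_j|\le c_*$. Put $Z=U_t-V$. Every $V+\vartheta Z$ with $\vartheta\in[0,1]$ is regular. Integrating (20), and using $\nabla\tilde{\mathcal L}(V)=0$, gives

$$\langle\nabla\tilde{\mathcal L}(U_t),Z\rangle\ge(\psi(1)-Cc_*-o(1))|Z|^2-K^C|\Pi Z|^2.$$

By Taylor's formula, the first term of (8) contributes

$$\langle\Gamma,JZ\rangle=\langle\Gamma,\mu(U_t)-\mu(V)\rangle+\int_0^1\vartheta\,\big\langle\Gamma,D_U^2\mu(V+\vartheta Z)[Z,Z]\big\rangle\,d\vartheta.$$

The first summand is at least $\Lambda_1|\Pi Z|^2$. By (10) and Lemma B.3(a), $\Lambda_0|1-r_t|\le Cc_*+o(1)$. Hence (19), (14) and Lemma B.1(d) bound the integral in absolute value by $(Cc_*+o(1))|Z|^2$. Add the two contributions and take $c_*$ small. □

## E A Concentration Lemma

We use two published results.

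- **Pisier's inequality** [17, Theorem 2.2]. Let $G$ be a Lipschitz map into a finite-dimensional normed space, let $\varphi$ be convex, and let $\zeta'$ be an independent copy of $\zeta$. Then $\mathbb E\varphi(G-\mathbb EG)\le\mathbb E\varphi(\frac\pi2DG(\zeta)\zeta')$.
- **Gaussian matrix series** [20, Theorem 1.5]. Let $\Xi$ be an $n_1\times n_2$ centered Gaussian matrix with $\|\mathbb E\Xi\Xi^\top\|,\|\mathbb E\Xi^\top\Xi\|\le\varsigma^2$. Then $\mathbb P(\|\Xi\|>u\varsigma)\le(n_1+n_2)e^{-u^2/2}$.

**Lemma E.1.** *Let $Z(\zeta)$ and $\Theta(Z(\zeta))$ be $M^C$-Lipschitz in $\zeta$. Let $h$ be independent of $\zeta$, with i.i.d. $\mathcal N(0,1/d)$ entries. Fix $K'\ge1$ and $\varsigma\ge d^{-C}$. Suppose that, outside an event of probability $\mathsf p$, we have $\|DZ\|\le K'$, the map $\Theta$ is $C^1$ near $Z$, and $\Xi=D\Theta(Z)[h]$ satisfies one of the following.*

*(i) It is a matrix with dimensions at most $d^C$, measured in operator norm, and $\|\mathbb E_h\Xi\Xi^\top\|,\|\mathbb E_h\Xi^\top\Xi\|\le\varsigma^2$.*

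*(ii) It is a list of at most $d^{Cd}$ scalars, measured in maximum norm, each with variance at most $\varsigma^2/d$.*

*Then $\|\Theta(Z)-\mathbb E\Theta(Z)\|\le3KK'\varsigma$ except with probability $M^C(\mathsf p+e^{-K})$.*

*Proof.* Apply Pisier's inequality with $\varphi=(\|\cdot\|-2KK'\varsigma)_+$. The exceptional event contributes at most $M^C\mathsf p$ to its right side.

For any other $\zeta$, the Gaussian vector $DZ\,\zeta'$ has covariance at most that of $K'h$. So $K'h$ is distributed as $DZ\,\zeta'$ plus an independent centered Gaussian. By Jensen's inequality, the conditional contribution is at most $\mathbb E_h\varphi(\frac\pi2K'\Xi)$.

The probability that $\|\Xi\|>u\varsigma$ is at most $d^Ce^{-u^2/2}$ in case (i) and $2d^{Cd}e^{-du^2/2}$ in case (ii). Integrating over $u\ge K$ bounds the contribution by $K'\varsigma e^{-K}$. Markov's inequality finishes the proof. □

## F Proofs for Section B

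For regular $U$, put $a_j=u_j/\max(|u_j|,1/(2R_1))$ and $\bar U=(a_j)_j$. This matrix is tame. It is likely that $\|D\bar U\|\le CK$ and that $a_j=\bar u_j$ for all $j$. By equivariance, the direction of $u_j$ is uniform and independent of its length. Replacing $\bar u_j$ by $a_j$ changes the expectations below negligibly.

### F.1 Harmonic feature matrices

Let $B$ be tame, with columns of length at most one and with $\|DB\|\lesssim1$ likely. Let $Y_l(B)$ have columns $P_l(a_j^{\otimes(l-1)}\otimes b_j)$, and let $Y_0$ be the all-ones row. Put $N_l=1+m/d^l$.

**Lemma F.1.** *For $l,l'\le k^*$, it is likely that*

$$\|Y_l\|^2\lesssim N_l,\qquad\|Y_lY_{l'}^\top-\mathbb EY_lY_{l'}^\top\|\lesssim\sqrt{N_l+N_{l'}}.$$

*Proof.* We prove the first bound by induction, for $B$ and $\bar U$ together. It is clear for $l=0$. For $l\ge1$, equivariance gives $\mathbb EY_l=0$, since $\mathcal H_l$ has no nonzero invariant vector.

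Differentiate $Y_l$ with respect to $(\bar U,B)$ in a Gaussian direction $h$. The resulting columns $y'_j$ are independent and centered, with $\mathbb E_h|y_j'|^2\le C$. For unit $\theta\in\mathcal H_l$,

$$\sum_j\mathbb E_h\langle\theta,y'_j\rangle^2\le\frac Cd\sum_\iota\big(|Y_{l-1}(B)^\top\theta_\iota|^2+|Y_{l-1}(\bar U)^\top\theta_\iota|^2\big)\lesssim\frac{N_{l-1}}d\le N_l.$$

Lemma E.1(i) gives the first bound.

The derivative of $Y_lY_{l'}^\top$ is $\sum_jy_j'y_j^\top$, with $y_j$ the columns of $Y_{l'}$, plus a symmetric counterpart. Its two variance matrices are $\sum_j|y_j|^2\mathbb E_hy_j'y_j'^\top$ and $\sum_j\mathbb E_h|y_j'|^2y_jy_j^\top$. Their norms are $\lesssim N_l$ and $\lesssim N_{l'}$. Apply Lemma E.1(i) again. □

### F.2 Proof for Lemma B.1

**(a)** For $\theta\in\mathcal H_l$ and $\theta'\in\mathcal H_{l'}$, we have $\nabla\hat\theta(a)=\nabla\theta(a)+(1-l)\theta(a)a$ on the sphere. Therefore

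$$\langle\theta,J_lJ_{l'}^\top\theta'\rangle=\frac1{\sqrt{\nu_l\nu_{l'}}}\sum_j\Big[ll'\sum_\iota\theta_\iota(a_j)\theta'_\iota(a_j)+(1-ll')\theta(a_j)\theta'(a_j)\Big].$$

By Schur's lemma and the definition of $\nu_l$, the mean of $JJ^\top$ is $I$. By Lemma F.1 with $B=\bar U$, each block deviates from its mean by $\lesssim\sqrt{(\nu_l+\nu_{l'})/(\nu_l\nu_{l'})}\le Cd^{-\beta/2}$.

**(b)** We may project the columns of $B$ onto the unit ball. Degree zero contributes at most $Cb|\xi|$ by Cauchy–Schwarz, and degree one contributes nothing. For $l\ge2$ and unit $\theta\in\mathcal H_l$, (7) and part (a) give

$$\frac1{\nu_l}\sum_j|\nabla^2\hat\theta(u_j)b_j|^2\le\frac C{\nu_l}\|Y_{l-1}(B)\|^2+Cb^2.$$

The mean of $Y_{l-1}(B)Y_{l-1}(B)^\top$ is a multiple of the identity. Its trace is at most $mb^2$, up to a negligible error. Lemma F.1 therefore gives $\|Y_{l-1}(B)\|^2\le Cb^2\nu_l+K^C\sqrt{\nu_l}$. Take square roots and use $\nu_l^{-1/4}\le C\delta^2$.

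**(c)** For radial $\xi$, we have $J_l\xi=\nu_l^{-1/2}Y_l(\bar U)(\langle a_j,\xi_j\rangle)_j$. Use Lemma F.1 and $N_l/\nu_l\le Cd^{-\beta}$.

**(d)** Equivariance gives $\mathbb E\theta=0$. Apply Lemma E.1(ii), with $\varsigma=1$, to $\langle\theta,z_1\otimes\dots\otimes z_l\rangle$ as the $z_i$ range over a $1/(2l)$-net of the sphere. This bounds the multilinear form by $K^C$ on all unit vectors. Summing over its first $l-1$ indices gives $|\theta|^2\lesssim d^{l-1}\le md^{-\beta}$. The derivative bounds follow from (7) and $\nu_l\ge cd^\beta$. □

### F.3 Proof for Lemma B.2

Let $b_j$ be the normalized columns of $V$. It is enough to treat the interaction of $U$ with $V$, since the same argument applies to the pair $(U,U)$.

**1. Incoherence.** The sums $\sum_ia_i$ and $\sum_jb_j$ have mean zero. The Gaussian Poincaré inequality, applied to each coordinate, bounds their second moments by $CK^2m$. By exchangeability, $|\mathbb E\langle a_i,b_j\rangle|\le CK^2/m$ for $i\ne j$. Lemma E.1(i), with $\varsigma=C/\sqrt d$, bounds the fluctuation by $CK^2/\sqrt d$. Thus $|\langle a_i,b_j\rangle|\le\tau$.

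The terms of $\tilde\psi$ beyond degree $k^*$ now contribute at most $Cm\tau^{k^*}\le C/d$ to all the claimed bounds. The terms involving $\tilde\psi-\psi$ also contribute $O(1/d)$. It remains to treat one $Q_l$ with $k+2\le l\le k^*$. For such $l$, we have $m/d^{l-1}\le d^{-\beta}$.

Let $a,b,\xi$ be unit vectors with $|\langle a,b\rangle|\le2\tau$. Let $\partial_\xi$ differentiate in $a$, and put $y=|\langle b,\xi\rangle|+\tau$. Regard (6) as a function of $\langle a,b\rangle,|a|^2,|b|^2$. Any partial derivative of it with $n\le3$ differentiations in the first variable is $O(\tau^{l-n})$. The chain rule gives

$$|\partial_\xi^2Q_l|\le C\tau^{l-2}y^2,\qquad|\nabla_b\partial_\xi^2Q_l|\le C\tau^{l-3}y^2,\qquad|\nabla_a\nabla_b\partial_\xi Q_l|^2\le Cd\,\tau^{2l-4}y^2.\tag{21}$$

For the last bound, the matrix is $O(\tau^{l-2}y)$ times the identity, plus a bounded number of rank-one terms of norm $O(\tau^{l-3}y)$. We also use $\tau^{-2}\le d$.

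Write $y_j=|\langle b_j,\xi\rangle|+\tau$. Lemma F.1 in degrees one and two gives, uniformly in $\xi$,

$$\sum_jy_j^2\lesssim m/d,\qquad\sum_jy_j^4\lesssim1+m/d^2.\tag{22}$$

Here we used $\langle b,\xi\rangle^2=\langle P_2\xi^{\otimes2},b^{\otimes2}\rangle+1/d$.

**2. Derivatives in a neuron's own position.** Let $\chi$ be a fixed smooth function equal to one on $[-1,1]$ and zero outside $[-2,2]$. For unit $a,\xi$, put

$$\Theta_{a,\xi}(V)=\sum_j|v_j|\,\chi(\langle a,\bar v_j\rangle/\tau)\,\partial_\xi^2Q_l(a,\bar v_j).$$

Without the cutoff its mean is zero, because $\partial_\xi^2Q_l(a,\cdot)$ is a harmonic of degree $l$. The cutoff changes the mean by at most $Cme^{-d\tau^2/2}$. By (21) and (22),

$$|\nabla_V\Theta_{a,\xi}|^2\le C\tau^{2l-6}\sum_jy_j^4\lesssim\frac1d+\frac m{d^{l-1}}\le2d^{-\beta}.$$

Apply Lemma E.1(ii) on a $d^{-C}$-net of pairs $(a,\xi)$. Since $\Theta_{a,\xi}$ is polynomially Lipschitz in $(a,\xi)$, we obtain $\sup_{a,\xi}|\Theta_{a,\xi}|\lesssim\delta^2$.

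Now take $a=a_i$. The cutoff is one for all $j\ne i$, and the term $j=i$ is at most $C\tau^{l-2}$. Hence $\theta=\sum_{j\ne i}|v_j|P_lb_j^{\otimes l}$ satisfies $\|\nabla^2\theta(a_i)\|\lesssim\delta^2$. By Euler's identity and (7), the value, gradient and Hessian of $\hat\theta$ at $u_i$ obey the same bound. This proves the bounds on the sums and on $H_i$. It also controls the diagonal blocks of $D_UH$.

**3. Derivatives in the other neurons.** Let $\mathcal G$ have blocks $\nabla_a\nabla_bQ_l(a_i,b_j)$ for $i\ne j$, and zero diagonal blocks. Deleting the diagonal blocks of a matrix at most doubles its norm. With those blocks retained, the matrix is $\mathcal A^\top\mathcal B$, where

$$\mathcal B\xi=l\sum_jP_l(b_j^{\otimes(l-1)}\otimes\xi_j),$$

and $\mathcal A$ is defined from the $a_j$ in the same way. Slicing and Lemma F.1 give $\|\mathcal A\|^2,\|\mathcal B\|^2\lesssim N_{l-1}\le2$. Thus $\|\mathcal G\|\lesssim1$.

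Let $\Xi$ be the derivative of $\mathcal G$ with respect to $(a_i)_i$ in a Gaussian direction $h$. The derivative with respect to $(b_j)_j$ is handled symmetrically. The block rows of $\Xi$ are independent, so (21) and (22) give

$$\|\mathbb E_h\Xi\Xi^\top\|=\max_{i,\,|\xi|=1}\frac1d\sum_{j\ne i}|\nabla_a\nabla_b\partial_\xi Q_l(a_i,b_j)|^2\lesssim\frac m{d^{l-1}}.$$

For the other variance, first retain the diagonal blocks and call the result $\Xi'$. For a matrix $\xi$ with $|\xi|=1$, put $\theta=\mathcal B\xi$. Then $(\Xi'\xi)_i=\nabla^2\theta(a_i)h_i$. Slicing twice and using Lemma F.1,

$$\mathbb E_h|\Xi'\xi|^2=\frac1d\sum_i|\nabla^2\theta(a_i)|^2\lesssim\frac{N_{l-2}}d\le2d^{-\beta}.$$

Applying this to each single column of $\xi$ and summing gives the same bound for the diagonal part of $\Xi'$. Hence $\|\mathbb E_h\Xi^\top\Xi\|\lesssim d^{-\beta}$. Lemma E.1(i) gives $\|\mathcal G-\mathbb E\mathcal G\|\lesssim\delta^2$.

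By equivariance, all off-diagonal blocks of $\mathbb E\mathcal G$ equal one scalar matrix $\bar\alpha I$. So $\mathbb E\mathcal G=\bar\alpha(m\Pi-I)$, and $\|\mathcal G\|\lesssim1$ forces $m|\bar\alpha|\lesssim1$. Therefore $\|\mathcal G-m\bar\alpha\Pi\|\lesssim\delta^2$.

By (7), the off-diagonal mixed derivatives of $\Phi_{Q_l}$ form the matrix $\mathcal R_a\mathcal G\mathcal R_b$. Here $\mathcal R_a$ is block diagonal with blocks $I-\frac{l-1}la_ia_i^\top$, and $\mathcal R_b$ is defined likewise. Finally,

$$\|(\mathcal R_a-I)\Pi\|^2\le\|\bar U\|^2/m\lesssim1/d,$$

and the same holds for $\mathcal R_b$. Thus $\|\mathcal R_a\mathcal G\mathcal R_b-m\bar\alpha\Pi\|\lesssim\delta^2$. Summing over $l$ completes the proof. □

### F.4 Proof for Lemma B.3

**(a)** Variation of constants in (10) gives the formula for $r_t$. In particular $r_t\asymp1$ and $\Lambda_0|1-r_t|\le C\varpi_t$. Differentiating (10) gives

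$$\ddot r=-(\Lambda_0+\psi(1))\dot r+\psi'(\rho)\dot\rho,$$

so $|\dot r_t|\le C\Lambda_0e^{-\Lambda_0t}+C/m$. This proves the pointwise claims and $\int_0^T|\dot r|\le C$.

The times with $\rho^k\le1/T$ contribute at most one to $\int_0^T\rho^k\sqrt{1-\rho^2}$. Since $\psi'(\rho)\ge c\rho^{k+1}$, the other times contribute at most

$$C\int_{T^{-1/k}}^1\frac{d\rho}{\rho\sqrt{1-\rho^2}}\le C\log T.$$

**(b)** At a standard pair, (11) gives $|F_t|\le C\ell_t$. With $y=v-\rho\bar u$, differentiation and (10) give

$$D_uF_t=-\omega_t(I-\bar u\bar u^\top)-\psi(1)\bar u\bar u^\top+\frac1r\big[\dot r(I-\bar u\bar u^\top)+\psi''(\rho)yy^\top\big].$$

The bracket has norm at most $C\ell_t$, because $|y|^2=1-\rho^2$ and $\psi''(\rho)\le C\rho^k/\sqrt{1-\rho^2}$. By Lemma 2.1, $D_vF_t$ is bounded, while $F_t$ and $D_uF_t$ are $C\varpi_t$-Lipschitz. This extends the bounds to the stated neighborhood.

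**(c)** Let $z_t=|u_j-u_j^\circ|$. While $z_t\le\frac32\delta$, part (b) gives

$$\dot z\le C(\ell_t+\delta\varpi_t)z+C\delta^2+|e|,\qquad z_0\le C\delta^2.$$

By part (a) and Gronwall's inequality, $z_t\le T^C(\delta^2+\int_0^T|e|)\le\delta$. The bound therefore holds on all of $[0,T]$. □
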